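# The Limits of Minimal Interference: An Exact Bound for India's EWS Reservation with Multiple Institutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** India bars members of its caste-based reserved categories from the quota for Economically Weaker Sections (EWS). Sönmez and Ünver show that a single institution can lift this bar while displacing only those recipients whom every lawful rule must displace. We determine how much of this guarantee survives when applicants rank several institutions that share a merit list and use only vertical reservations. The *regret* of a mechanism is the number of current recipients it leaves unassigned, in excess of the lawful minimum. For every list of quotas, we find the smallest worst-case regret of a deterministic, lawful, strategy-proof mechanism. The worst case ranges over applicants, preferences, and additional institutions without reserved positions. An institution with $q$ EWS positions and $r$ caste quotas, each at least $q$, contributes exactly $\lceil rq/(r+1)\rceil$. An institution with 200 positions and India's central percentages contributes 14. Under each of the three rules of Sönmez and Ünver it contributes 20, its whole EWS quota. The lower bound holds even when some lawful assignment harms nobody. A new mechanism, which divides the EWS quota in advance, attains it.

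> *General propositions do not decide concrete cases.*
>
> Oliver Wendell Holmes Jr., dissenting in *Lochner v. New York* (1905)

## 1. Introduction

India's vertical reservations (VR) set aside public jobs and university seats for Scheduled Castes (SC), Scheduled Tribes (ST), and Other Backward Classes (OBC). Since 2019, a further 10% may be reserved for Economically Weaker Sections (EWS). Poor members of the three caste-based categories cannot claim these positions. A divided Supreme Court upheld their exclusion in *Janhit Abhiyan* (2022).

Sönmez and Ünver (2024) study the removal of the exclusion. Some applicants then qualify for two reserved categories, and the mandates of *Indra Sawhney* (1992) no longer determine the outcome. They propose three rules, each of which fills the open positions first:

- The *EWS-last* rule fills the caste-based positions by merit, and then the EWS positions.
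- The *EWS-first* rule reverses these two steps.
- The *meritorious* rule scans the remaining applicants by merit. It accepts each one who can be given a reserved position together with those already accepted.

Their Theorem 1 shows that EWS-last interferes minimally with the current system: any recipient it displaces is displaced by every rule that meets the mandates. Their Theorem 4 shows that the meritorious rule *Gale dominates* every such rule. That is, it selects at least as many applicants above each score threshold.

### 1.1. One Institution or Many?

Both theorems concern identical positions. A footnote in their Section 1.2 suggests that the main messages carry over to allocation across institutions. The following example shows a difficulty.

Institution $s$ has one SC position and one EWS position. Institution $t$ has one open position. In decreasing order of merit, the applicants are $a$ (poor, SC), $g$ (not poor, SC), $h$ (poor, SC), and $f$ (poor, in no caste-based category). Applicants $a,g,h$ list only $s$, while $f$ lists $t$ and then $s$.

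Once the exclusion is lifted, $s$ must admit $a$ and exactly one of $g$ and $h$. Either choice is lawful, because $a$ can be counted in either category. Let $p$ be the one whom a given mechanism rejects, and let $p$ add $t$ as her second choice. If the mechanism is strategy-proof, $s$ still rejects her. She takes $t$, and $f$ gets nothing.

Under the current system, $f$ would hold the EWS position. Her loss was avoidable: admitting $p$ to $s$ would free $t$ for $f$ and leave nobody worse off than under the current system.

This example loses one recipient. The relevant question for policy is how the unavoidable loss grows with the quotas.

### 1.2. An Exact Limit and a Fourth Policy

We answer this question for markets with a common merit list and no horizontal reservations. To each institution we attach an integer, its *EWS radius*, which depends only on its quotas. Let $\Gamma$ be the sum of the radii and $Q$ the total number of EWS positions.

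1. **Lower bound.** Any list of institutions can be completed to a market, by adding applicants and unreserved posts, in which every deterministic, lawful, strategy-proof mechanism displaces $\Gamma$ recipients at some preference profile. At that profile, another lawful assignment places everyone and harms nobody (Theorem 1).
2. **Matching upper bound.** In every market, a lawful and strategy-proof *earmarking mechanism* displaces at most $\Gamma$ more recipients than necessary (Theorem 2).
3. **The three existing rules.** If each institution's caste quotas sum to at least its EWS quota, each of the three rules can needlessly displace $Q$ recipients. No lawful mechanism can do worse (Proposition 2).
4. **Lotteries.** Suppose there are $r$ caste-based categories, and each institution with an EWS quota has one EWS position and a positive quota for each of them. Then $\Gamma=Q$, and randomization lowers the optimal bound to exactly $rQ/(r+1)$ in expectation (Theorem 3).

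The number $\Gamma$ is also the exact worst-case margin by which deterministic strategy-proof mechanisms must miss Gale dominance (Corollary 1).

### 1.3. Organization of the Rest of the Paper

Section 2 gives the model and introduces earmarking mechanisms. Section 3 states the main results and closes with the related literature. Section 4 discusses their meaning and their limits. All proofs are in the Appendices.

## 2. Model and Preliminary Analysis

### 2.1. Vertical Reservations at Multiple Institutions

A **market** has a finite set of individuals with distinct merit scores and a finite set $\mathcal S$ of institutions. An individual **outranks** those with lower scores.

There is a set $\mathcal R^0$ of $r\ge1$ caste-based categories. Each individual belongs to at most one of them, and is **forward** if she belongs to none. She is **poor** if she meets the financial criterion for EWS. Write $e$ for the EWS category, $o$ for the open category, and $\mathcal R=\mathcal R^0\cup\{e\}$ for the **reserved** categories.

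Institution $s$ has $q_s^v\in\mathbb Z_+$ positions of each category $v\in\mathcal R\cup\{o\}$. Let $Q=\sum_s q_s^e$. Everyone is eligible for open positions, and members of $c\in\mathcal R^0$ are eligible for category $c$. With the exclusion lifted, every poor individual is eligible for EWS positions.

Each individual has a strict preference over the institutions and being unassigned. She does not care about the category of her position. We describe a preference by listing the acceptable institutions in order, and write $P$ for a preference profile.

### 2.2. Solution Concepts and Primary Axioms

An **assignment** $\mu$ gives each individual at most one position for which she is eligible, and each position to at most one individual. Let $A(\mu)$ be the set of assigned individuals. An individual **desires** $s$ if she strictly prefers $s$ to her outcome. A set of positions is **closed to** $i$ if each position in it is held by someone who outranks $i$.

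**Definition 1.** An assignment is **lawful** at $P$ if it satisfies the following conditions.

1. *Individual rationality.* Nobody is assigned to an unacceptable institution.
2. *Non-wastefulness and no justified envy.* If $i$ desires $s$, then the positions at $s$ for which she is eligible are closed to her.
3. *Compliance with VR protections.* If $i$ holds a reserved position at $s$, then the open positions at $s$ are closed to her.

For one institution, conditions 2 and 3 are the *Indra Sawhney* axioms used by Sönmez and Ünver.

A **mechanism** $\varphi$ on a market selects an assignment $\varphi(P)$ for every profile $P$. Mechanisms are deterministic except in Section 3.4. A mechanism is **lawful** if its assignments are lawful. It is **strategy-proof** if no individual ever gains by misreporting her preference.

The **status quo** $\omega(P)$ is the outcome with the exclusion in force, so that only poor forward individuals may hold EWS positions. Individuals choose in order of merit. Each goes to her favorite acceptable institution that has a position left for her, and takes an open position there if one remains. For one institution this is the usual over-and-above rule.

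**Definition 2.** Assignment $\mu$ **displaces** the individuals in $D(\mu)=A(\omega(P))\setminus A(\mu)$. The **regret** of $\varphi$ at $P$ is
$$|D(\varphi(P))|-\min\{|D(\nu)|:\nu\text{ is lawful at }P\}.$$

By Theorem 1 of Sönmez and Ünver, EWS-last has zero regret when there is one institution.

### 2.3. Earmarking Mechanisms

An **earmarking** for a quota vector $q$ is an element of
$$Y(q)=\Big\{y\in\mathbb Z_+^{\mathcal R}:\ y^v\le q^v\text{ for all }v\in\mathcal R,\ \ \sum_{v\in\mathcal R}y^v=q^e\Big\}.$$
It divides the positions of an institution into the following **blocks**, where $c$ ranges over $\mathcal R^0$.

| Block | Category | Size |
|---|---|---|
| $O$ | open | $q^o$ |
| $E$ | EWS | $y^e$ |
| $E_c$ | EWS | $y^c$ |
| $K_c$ | $c$ | $q^c-y^c$ |
| $L_c$ | $c$ | $y^c$ |

Each individual tries the blocks for which she is eligible in the order below. Where several blocks $E_{c'}$ are listed together, she tries them in a fixed order.

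| Individual | Order of blocks |
|---|---|
| forward, not poor | $O$ |
| forward, poor | $O,\ E,$ all $E_{c'}$ |
| member of $c$, not poor | $O,\ K_c,\ L_c$ |
| member of $c$, poor | $O,\ E_c,\ K_c,\ E,\ L_c,$ the other $E_{c'}$ |

Fix an earmarking $y_s\in Y(q_s)$ for each institution, and write $y=(y_s)_{s\in\mathcal S}$.

> **Earmarking Mechanism $\varphi^y$.** Individuals choose in order of merit. Each goes to her favorite acceptable institution that has a vacant position for which she is eligible. There she takes a position in the first block in her order that has a vacancy. If there is no such institution, she is unassigned.

Earmarking does not restrict eligibility: any poor individual may take a position in $E_c$. It steers high-scoring poor members of $c$ into EWS positions, which leaves positions of category $c$ for later applicants. For one institution, $y^e=q^e$ gives EWS-last.

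**Lemma 1.** *Every earmarking mechanism is lawful and strategy-proof.*

The next two lemmas show that earmarkings generate all lawful outcomes, and that nearby earmarkings assign nearly the same people.

**Lemma 2.** *If $\nu$ is lawful at $P$, then there are earmarkings $z_s\in Y(q_s)$ such that $\varphi^z(P)$ and $\nu$ assign the same individuals to each institution.*

For the next statement, extend the definition of $\varphi^y$ to all nonnegative integer vectors with $y_s^c\le q_s^c$ for $c\in\mathcal R^0$. The EWS quota of $s$ is then taken to be $\sum_v y_s^v$.

**Lemma 3.** *Let $y$ and $y'$ be two such vectors, where $y'$ is obtained by raising one coordinate of $y$ by one. Then, for every $P$, the set $A(\varphi^{y'}(P))$ consists of $A(\varphi^y(P))$ and at most one further individual.*

## 3. The Exact Limit of Minimal Interference

For $y,z\in Y(q)$, let
$$\delta(z,y)=\sum_{v\in\mathcal R}\max\{z^v-y^v,0\}.$$
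This is the number of EWS positions that must be relabeled to turn $y$ into $z$.

**Definition 3.** The **EWS radius** of $q$ is
$$\gamma(q)=\min_{y\in Y(q)}\ \max_{z\in Y(q)}\ \delta(z,y).$$
An earmarking that attains the minimum is **central**. We write $\Gamma=\sum_s\gamma(q_s)$.

The radius is at most $q^e$. It is positive whenever the institution has both an EWS position and a caste-based position.

**Proposition 1.** *If $q^c\ge q^e$ for all $c\in\mathcal R^0$, then*
$$\gamma(q)=\left\lceil \frac{r}{r+1}\,q^e\right\rceil .$$
*If the SC, ST, OBC, and EWS quotas are $(30,15,54,20)$, then $\gamma(q)=14$ and $(6,2,6,6)$ is central.*

The second case applies India's central shares of 15%, 7.5%, 27%, and 10% to 200 positions.

### 3.1. A Lower Bound for Every Strategy-Proof Mechanism

A **post** is an institution with one open position and no other positions. Adding posts changes neither $Q$ nor $\Gamma$.

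**Theorem 1.** *Fix a finite set $\mathcal S_0$ of institutions with arbitrary quotas and $\Gamma\ge1$. There is a market, whose institutions are those of $\mathcal S_0$ and finitely many posts, with the following property. For every lawful and strategy-proof mechanism $\varphi$, there are a profile $P$ and an assignment $\nu$, lawful at $P$, such that:*

1. *The status quo assigns everyone, and gives EWS positions to exactly $\Gamma$ individuals.*
2. *These $\Gamma$ individuals are exactly the ones whom $\varphi(P)$ leaves unassigned.*
3. *The assignment $\nu$ assigns everyone. These $\Gamma$ individuals strictly prefer it to the status quo, and all others weakly prefer it.*

*In particular, $\varphi$ has regret $\Gamma$ at $P$.*

The theorem assumes no anonymity, consistency, or non-bossiness. Admissions at one institution may depend on any report in the market.

For this reason, it is not enough to replicate the example of Section 1.1. Take two copies of it, and suppose that in each copy exactly one of $g$ and $h$ lists $t$. In the first copy, admit the counterpart of the applicant who lists $t$ in the second. In the second, admit the counterpart of the applicant who does *not* list $t$ in the first. No report affects the choice made in its own copy, yet one of the two recipients is always saved. The same obstacle arises within a large institution, where one applicant's report may change the treatment of many others.

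The proof overcomes this in two steps. An averaging argument first finds $\Gamma$ posts that one lawful assignment would vacate together, but that a particular applicant cannot obtain by any report. We then place her at the head of a chain of applicants, all of whom move up if any one of those posts is vacated. Each member of the chain therefore has a stake in all $\Gamma$ decisions. Strategy-proofness keeps those decisions fixed while we change the members' reports one at a time.

### 3.2. The Case for the Central Earmarking Policy

**Theorem 2.** *In any market, let $y_s$ be central for each institution $s$. For every profile $P$ and every assignment $\nu$ that is lawful at $P$,*
$$|A(\nu)\setminus A(\varphi^y(P))|\le\Gamma .$$
*In particular, the lawful and strategy-proof mechanism $\varphi^y$ has regret at most $\Gamma$ at every profile.*

Thus $\Gamma$ is exactly the smallest worst-case regret. It is attained by a division of the EWS quota that can be announced before anyone applies.

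The two theorems also measure the loss of merit. Say that $\varphi$ is **within $k$ of Gale dominance** if the following holds at every profile and for every score threshold: no lawful assignment exceeds $\varphi$ by more than $k$ in the number of assigned individuals above the threshold.

**Corollary 1.** *Central earmarking is within $\Gamma$ of Gale dominance in every market. In the market of Theorem 1, no lawful and strategy-proof mechanism is within $\Gamma-1$.*

### 3.3. The Three Competing Choice Rules

A mechanism **follows** a choice rule at $s$ if the individuals it assigns to $s$ are always those whom the rule selects from among the individuals who are assigned to $s$ or desire $s$. This is the usual stability requirement when a choice rule is used in a market with several institutions.

**Proposition 2.** *No lawful mechanism has regret above $Q$. Suppose that $Q\ge1$ and that $\sum_{c\in\mathcal R^0}q_s^c\ge q_s^e$ for each $s\in\mathcal S_0$. Then the conclusion of Theorem 1 holds with $Q$ in place of $\Gamma$ for every lawful mechanism that follows, at each $s\in\mathcal S_0$, the EWS-last, EWS-first, or meritorious rule.*

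Under this condition on quotas, the rule that minimizes displacement at one institution has the largest possible worst-case regret once posts are added.

### 3.4. The Case for Lotteries

A **lawful random mechanism** selects a lottery over lawful assignments at each profile. It is **strategy-proof** if each individual's lottery under truthful reporting first-order stochastically dominates her lottery under any misreport.

**Theorem 3.** *Suppose that $\mathcal S_0$ is nonempty and that each $s\in\mathcal S_0$ has $q_s^e=1$ and $q_s^c\ge1$ for all $c\in\mathcal R^0$, so that $\Gamma=Q$. In every market consisting of $\mathcal S_0$ and posts, drawing the earmarkings uniformly at random gives a lawful, strategy-proof random mechanism with expected regret at most $rQ/(r+1)$. In some such market, every lawful, strategy-proof random mechanism has expected regret at least $rQ/(r+1)$ at some profile.*

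### 3.5. Related Literature

The closest paper is Sönmez and Ünver (2024), from which we take the question, the three rules, and the criterion of minimal interference. The axioms were formalized by Sönmez and Yenmez (2022), and the dominance order is due to Gale (1968). Sönmez and Yenmez (2024) and Aygün and Turhan (2023) study multiple institutions with non-overlapping vertical categories.

Doğan, Imamura, and Yenmez (2026) construct strategy-proof mechanisms for overlapping reserves at multiple schools, with reserve-specific priorities. Their theoretical comparison of reserve orders holds one school's applicant pool fixed, and they note that rejection chains prevent it from ranking the orders for a whole market. Our bounds concern whole markets and cover all lawful strategy-proof mechanisms.

Lawful assignments are weakly stable matchings in which applicants are indifferent between their reserved categories at an institution. For general stable matching with ties on the strategic side only, Hamada, Miyazaki, and Yanagisawa (2019) show that $3/2$ is the best strategy-proof approximation ratio for matching size. The example in Section 1.1 uses the same kind of truncation argument as their lower bound, which rests on an instance of fixed size. Theorem 1 gives an exact additive bound for every list of quotas. Bredereck et al. (2020) study the complexity of finding a stable matching close to an earlier one. Banerjee, Eichhorn, and Kempe (2023) study the complexity of choosing among reserve allocations.

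Several of our tools have precedents:

- Dividing quotas into ordered blocks follows Kominers and Sönmez (2016) and Dur et al. (2018).
- Pathak et al. (2024) represent reserve allocations through artificial preferences over categories. Lemma 2 needs only one vector in $Y(q_s)$ per institution.
- Lemma 3 extends the vacancy-chain argument (Blum, Roth, and Rothblum, 1997) to a change in three blocks at once.
- Our averaging arguments resemble those for impartial selection (Alon et al., 2011).
- The two-copy strategy in Section 3.1 is a hat-guessing strategy, of the kind used by Aggarwal et al. (2005) to derandomize auctions. Theorems 1 and 3 show that derandomization here must cost $Q/(r+1)$.

## 4. Epilogue: Minimal Interference in a Centralized Market

Our results leave intact the conclusion of Sönmez and Ünver that the exclusion can be lifted within the existing mandates. Every earmarking mechanism does so. What does not extend is the guarantee that EWS-last displaces as few recipients as possible. With several institutions, the cost of rejecting an applicant depends on where she goes next, and strategy-proofness limits the use of that information.

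The case for central earmarking is a worst-case one. We do not claim that it outperforms EWS-last on Indian data, and at a single institution it cannot displace fewer recipients. Theorem 1 uses many unreserved posts and does not identify the best mechanism for each fixed market. We also leave open the exact value of randomization when an institution has several EWS positions.

# Appendices

## A. Technical Preliminaries for the Proofs

### A.1. The Test Market

All the lower bounds use the following market. Fix $\mathcal S_0$, a category $c_0\in\mathcal R^0$, and integers $0\le n_s\le q_s^e$ with $N=\sum_{s\in\mathcal S_0}n_s\ge1$.

Individuals form six tiers. Earlier tiers outrank later ones, and the order within a tier is arbitrary. Everyone except the monitors is attached to one institution $s\in\mathcal S_0$, called her **home**.

| Tier | Name | Members |
|---|---|---|
| 1 | fillers | for each $s$: $q_s^o$ forward individuals who are not poor |
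| 2 | anchors | for each $s$ and $c\in\mathcal R^0$: $q_s^c$ poor members of $c$ |
| 3 | contenders | for each $s$ and $c\in\mathcal R^0$: a group $G_s^c$ of $q_s^c$ members of $c$ who are not poor |
| 4 | contenders | for each $s$: a group $G_s^e$ of $q_s^e$ poor members of $c_0$ |
| 5 | monitors | $u_1,\dots,u_N$ in decreasing order of merit, forward and not poor |
| 6 | incumbents | $f_1,\dots,f_N$, forward and poor, of whom $n_s$ have home $s$ |

Let $n$ be the number of contenders. The posts are $d_1,\dots,d_N$ and a further set $B$ of $M=(Q+1)n^2$ posts.

A profile is **standard** if:

- fillers and anchors list only their homes;
- each contender lists her home first, and otherwise only posts;
- monitors list only posts;
- each $f_k$ lists $d_k$, then her home, and nothing else.

A contender is **admitted** if she is assigned to her home. For earmarkings $y=(y_s)$, let $Z(y)$ consist of the $y_s^v$ highest-scoring members of each group $G_s^v$. Then
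$$|Z(y)|=Q,\qquad |Z(z)\setminus Z(y)|=\sum_s\delta(z_s,y_s).\tag{1}$$

**Lemma 4.** *At a standard profile, every lawful assignment places all fillers and anchors at their homes, and places no incumbent at hers. Its set of admitted contenders is $Z(y)$ for some earmarkings $y$. Moreover, for any earmarkings $z$, the mechanism $\varphi^z$ admits exactly $Z(z)$.*

*Proof.* Fix $s\in\mathcal S_0$. Only individuals with home $s$ list it. Fewer than $q_s^o$ of them outrank a given filler, so the fillers hold all the open positions. Fewer than $q_s^c$ members of $c$ among them outrank a given anchor of $c$, so all anchors are at $s$.

Each category $c\in\mathcal R^0$ is full. Indeed, either it is closed to a member of $G_s^c$ who is not admitted, or all $q_s^c$ members of $G_s^c$ hold its positions.

The EWS category is full and contains no incumbent. Indeed, either it is closed to a member of $G_s^e$ who is not admitted, or the anchors and $G_s^e$ together fill all reserved positions.

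Exactly $q_s^e$ contenders are therefore admitted to $s$. Members of a group have the same eligibility, so no justified envy implies that its admitted members are its highest-scoring ones. Their numbers form an element of $Y(q_s)$.

Under $\varphi^z$, the fillers fill $O$, and the anchors of $c$ fill $E_c$ and $K_c$. The top $z_s^c$ members of $G_s^c$ then fill $L_c$, and the top $z_s^e$ members of $G_s^e$ fill $E$. ∎

### A.2. Chain Profiles

We repeatedly use one consequence of lawfulness: *an individual can desire a post only if someone who outranks her holds it.*

Give each contender $p$ a **fallback** $b_p\in B$, with all fallbacks distinct. Choose distinct contenders $p_1,\dots,p_N$, called **targets**, and put $x_k=b_{p_k}$. A **chain profile** is a standard profile in which:

- each contender $p$ lists her home and then $b_p$;
- $u_1$ lists $(x_1,\dots,x_N,d_1)$;
- each $u_k$ with $k\ge2$ uses one of the three lists
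$$\text{I}:\ (d_{k-1},d_k),\qquad \text{II}:\ (d_{k-1},x_k,d_k),\qquad \text{III}:\ (x_k,d_{k-1},d_k).$$

Let $P^*$ be the chain profile in which every $u_k$ with $k\ge2$ uses list III.

**Lemma 5.** *Consider a lawful assignment at a chain profile.*

*(a) If no target is admitted, then each $u_k$ holds $d_k$, and the unassigned individuals are exactly the incumbents.*

*(b) If some target is admitted, then $u_1$ holds one of $x_1,\dots,x_N$, and no $u_k$ with $k\ge2$ desires $d_{k-1}$.*

*Proof.* (a) A contender who is not admitted holds her fallback, because nobody who outranks her lists it. So each $x_k$ is held by $p_k$. Nobody who outranks $u_k$ lists $d_k$, so $u_k$ holds $d_k$ or a post she prefers. By induction on $k$, the posts she prefers are held by others, so she holds $d_k$. The rest follows from Lemma 4.

(b) Suppose $p_j$ is admitted. Nobody who outranks $u_1$ holds $x_j$. So $u_1$ holds one of $x_1,\dots,x_j$, and does not hold $d_1$. Now suppose $u_{k-1}$ does not hold $d_{k-1}$. Then nobody who outranks $u_k$ holds it. Hence $u_k$ does not desire $d_{k-1}$, and in particular does not hold $d_k$. The claim follows by induction. ∎

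**Lemma 6.** *Suppose all targets belong to $Z(z)$. At $P^*$, the status quo assigns everyone, and its EWS recipients are exactly the incumbents. The assignment $\varphi^z(P^*)$ also assigns everyone. All individuals weakly prefer it to the status quo, and the incumbents strictly prefer it.*

*Proof.* In the status quo, fillers and anchors exhaust the open and caste-based positions in $\mathcal S_0$. Contenders are excluded from EWS, so they take their fallbacks. Each $u_k$ takes $d_k$. Each incumbent then takes an EWS position at her home, since $n_s\le q_s^e$.

Under $\varphi^z$, fillers and anchors stay at their homes. The contenders in $Z(z)$ are admitted, and the others keep their fallbacks. The posts $x_1,\dots,x_N$ are thus vacant when the monitors begin to choose. Each $u_k$ takes her first choice $x_k$, and each $f_k$ takes her first choice $d_k$. ∎

## B. Proofs

### B.1. Proofs of Preliminary Results in Section 2

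**Proof of Lemma 1.** Nobody chooses an unacceptable institution. If $i$ desires $s$, then all positions at $s$ for which she is eligible were taken before her turn. If she takes a reserved position, the open positions there were taken before her turn. So the assignment is lawful. Her report does not affect the institutions available at her turn, and truthful reporting gives her the best available outcome. ∎

**Proof of Lemma 2.** Given a lawful assignment, an institution $s$, and $c\in\mathcal R^0$, consider the members of $c$ who hold reserved positions at $s$. The **$c$-core** at $s$ consists of the $q_s^c$ highest-scoring of them, or all of them if there are fewer.

Among the lawful assignments that place the same individuals at each institution as $\nu$, choose one with the fewest core members in EWS positions. We may assume that it is $\nu$.

Let $z_s^c$ be the number of members of the $c$-core at $s$ who hold EWS positions, and let $z_s^e=q_s^e-\sum_c z_s^c$. Then $z_s\in Y(q_s)$. In Steps 1–4 we fix $s$ and omit the subscript.

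*Step 1. If a poor individual $i$ outside the $c$-core holds a category-$c$ position, then the EWS positions are closed to her.*

The $c$-core has $q^c$ members, and $i$ holds one of the $q^c$ positions of category $c$. So some core member $j$, who outranks $i$, holds an EWS position.

Suppose the EWS positions are not closed to $i$. Then $i$ outranks every poor individual who desires $s$, since those positions are closed to each such individual. Exchange the positions of $i$ and $j$. The EWS positions remain closed to all poor individuals who desire $s$. Category $c$ gains a higher-scoring holder, and the set of holders of reserved positions is unchanged. The new assignment is therefore lawful and has the same cores. It has fewer core members in EWS positions, a contradiction.

*Step 2. Placing the individuals at $s$ in blocks.*

Use the block sizes given by $z$, and place:

- the holders of open positions in $O$;
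- the $z^c$ highest-scoring poor members of the $c$-core in $E_c$;
- the other members of the $c$-core in $K_c$;
- the holders of category-$c$ positions outside the $c$-core in $L_c$;
- the holders of EWS positions outside all cores in $E$.

The $c$-core has at least $z^c$ poor members, so $E_c$ is exactly full. Blocks $K_c$ and $E$ receive at most $q^c-z^c$ and $z^e$ individuals, respectively. If $L_c$ receives anyone, then the $c$-core has $q^c$ members, of whom $q^c-z^c$ hold category-$c$ positions under $\nu$. So $L_c$ receives at most $z^c$ individuals. The placement thus respects capacities and eligibility.

*Step 3. If $i$ desires $s$, then every block for which she is eligible is closed to her.*

For $O$ this follows directly from lawfulness.

Suppose $i$ is poor. Under $\nu$ the EWS positions are closed to her. Exactly $z^e$ of their holders are outside the cores, so $E$ is closed to her. For each $c$, at least $z^c$ poor members of the $c$-core outrank her, so $E_c$ is closed to her.

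Suppose $i$ belongs to $c$. Under $\nu$ the category-$c$ positions are closed to her. So the $c$-core has $q^c$ members, all of whom outrank her. Exactly $z^c$ holders of category-$c$ positions are outside the core, and they also outrank her. Hence $K_c$ and $L_c$ are closed to her.

*Step 4. If $i$ is placed at $s$, then all blocks that precede hers in her order are closed to her.*

Block $O$ is closed to every holder of a reserved position. If $i$ is poor and placed in $K_c$, then $E_c$ is closed to her by construction. If $i$ is a member of $c$ placed in $E$ or $L_c$, then the $c$-core has $q^c$ members who outrank her, so $E_c$ and $K_c$ are closed to her. If $i$ is poor and placed in $L_c$, then Step 1 shows that the EWS positions under $\nu$ are closed to her. As in Step 3, so is $E$. Only members of $c$ are placed in $E_c$, so these cases are exhaustive.

*Step 5. The mechanism $\varphi^z$ produces this placement.*

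Suppose that everyone who outranks $i$ has chosen as in the placement. By Step 3, no institution that $i$ desires under $\nu$ is available to her. If $\nu$ leaves her unassigned, so does $\varphi^z$. Otherwise her institution under $\nu$ is acceptable, and her block there still has a vacancy. She therefore chooses that institution, and by Step 4 she chooses that block. Induction on merit completes the proof. ∎

**Proof of Lemma 3.** Run $\varphi^y$ (the *small run*) and $\varphi^{y'}$ (the *large run*) side by side. Each individual ranks the pairs of an institution and a block in the same way in both runs.

We need one observation. Once block $E$ of an institution is full, its blocks $K_c$ and $L_c$ are consecutive among the remaining options of every member of $c$. Nobody else can use them. From then on, the institutions that individuals receive depend on these two blocks only through their total number of vacancies. We may therefore move a vacancy from one to the other without changing who is assigned.

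We show that, allowing such moves, the vacancies before each turn are related in one of three ways.

- (i) They are the same in both runs.
- (ii) They are the same, except that the large run has one extra vacancy in one block.
- (iii) They are the same, except at one institution $s$ and for one $c\in\mathcal R^0$. There the large run has one more vacancy in $E_c$, one more in $L_c$, and one fewer in $K_c$.

Initially (ii) holds if the raised coordinate is some $y_s^e$, and (iii) holds otherwise. If an individual makes the same choice in both runs, the relation persists. Suppose she chooses differently. This cannot happen under (i).

Under (ii), she takes the extra vacancy in the large run. In the small run she either takes another block, which gives (ii), or is unassigned, which gives (i).

Under (iii), suppose first that she belongs to $c$. Institution $s$ is available to her in both runs, through $K_c$ in the small run and $L_c$ in the large run. So she chooses the same institution in both. Since her choices differ, that institution is $s$ and its block $O$ is full.

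- If she is poor, she takes $E_c$ in the large run and $K_c$ in the small run. Only the extra vacancy in $L_c$ remains.
- If she is not poor, she takes $K_c$ in the small run and $L_c$ in the large run. Only the extra vacancy in $E_c$ remains.

Both cases give (ii).

Now suppose that (iii) holds and she does not belong to $c$. Her choices can differ only if she takes $E_c$ at $s$ in the large run. Block $E$ precedes $E_c$ in her order, so $E$ is full. By the observation, we may move one vacancy of the large run from $L_c$ to $K_c$. The large run now has exactly the vacancies that the small run had before her turn. This gives (ii) if she is assigned in the small run, and (i) otherwise.

In every case, an individual assigned in the small run is assigned in the large run. If someone is assigned only in the large run, then (i) holds from that point on. ∎

### B.2. Proofs of Results in Section 3

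**Proof of Proposition 1.** We have $\delta(z,y)=q^e-\sum_v\min\{z^v,y^v\}$. Call the last sum the *overlap*.

Since $y$ and $z$ have equal sums, $z^v\ge y^v$ for some $v$. So the overlap is at least $\min_v y^v$. If $q^c\ge q^e$ for all $c$, this value is attained by concentrating $z$ on a smallest coordinate of $y$. The largest possible value of $\min_v y^v$ is then $\lfloor q^e/(r+1)\rfloor$, which gives the formula.

Now take the quotas $(30,15,54,20)$. In any earmarking $y$, one of the SC, OBC, and EWS coordinates is at most 6. Concentrating $z$ there gives $\delta(z,y)\ge14$.

Conversely, let $y=(6,2,6,6)$. If one of those three coordinates of $z$ is at least 6, the overlap is at least 6. Otherwise each is at most 5, so $5\le z^{ST}\le15$. The overlap is then $(20-z^{ST})+2\ge7$. Thus $\delta(z,y)\le14$ for every $z$. ∎

**Proof of Theorem 1.** Take the test market with $n_s=\gamma(q_s)$, so that $N=\Gamma$. Let $\varphi$ be lawful and strategy-proof.

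Let $b=(b_p)\in B^n$ be a vector of fallbacks, not necessarily distinct, and let $x\in B$. Define the standard profile $P(b,x)$ as follows. Each contender $p$ lists her home and then $b_p$. Monitor $u_1$ lists $(x,d_1)$, and each other monitor $u_k$ lists $(d_{k-1},d_k)$. Put
$$T(b)=\{p:\ \varphi\text{ assigns }u_1\text{ to }b_p\text{ at }P(b,b_p)\}.$$
Since $b_p$ is the first choice of $u_1$ at $P(b,b_p)$, strategy-proofness implies:

> (†) If $p\notin T(b)$ and everyone other than $u_1$ reports as in $P(b,\cdot)$, then no report gives $u_1$ the post $b_p$.

*Step 1. There is a vector $b$ with distinct entries and $|T(b)|\le Q$.*

Let $a_p(b,x)$ equal 1 if $\varphi$ admits $p$ at $P(b,x)$, and 0 otherwise. It has three properties.

- By Lemma 4, $\sum_p a_p(b,x)=Q$.
- For fixed $x$, the value $a_p(b,x)$ does not depend on $b_p$. Otherwise $p$ could obtain her first choice by misreporting her second.
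- If $p\in T(b)$, then $a_p(b,b_p)=1$. Otherwise $p$ would desire a post held by $u_1$, whom she outranks.

Draw the entries of $b$ independently and uniformly from $B$. Using the three properties in reverse order,
$$\mathbb E\,|T(b)|\ \le\ \sum_p\mathbb E\,a_p(b,b_p)\ =\ \sum_p\frac1M\sum_{x\in B}\mathbb E\,a_p(b,x)\ =\ Q.$$
The probability that some two entries coincide is at most $\binom n2/M<1/(Q+1)$. If every vector with distinct entries had $|T(b)|\ge Q+1$, the expectation would exceed $Q$. So the required vector exists. Fix it.

*Step 2. $T(b)=Z(y)$ for some earmarkings $y$.*

Let $u_1$ list exactly the posts $b_p$ with $p\notin T(b)$, while the others report as in $P(b,\cdot)$. By (†) she receives none of them. So each is held by someone who outranks her. Since the fallbacks are distinct, the holder of $b_p$ is $p$, who is therefore not admitted.

Thus $T(b)$ contains every admitted contender. By Lemma 4, the admitted contenders form a set $Z(y)$ of size $Q$. Step 1 gives $T(b)=Z(y)$.

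*Step 3. Choosing the targets.*

For each $s$, choose $z_s\in Y(q_s)$ to maximize $\delta(z_s,y_s)$. By (1) and the definition of the radius,
$$|Z(z)\setminus T(b)|=\sum_s\delta(z_s,y_s)\ge\Gamma=N.$$
Choose the $N$ targets from $Z(z)\setminus T(b)$.

*Step 4. The mechanism admits no target at $P^*$.*

Start from the chain profile in which every $u_k$ with $k\ge2$ uses list I. By (†), $u_1$ holds none of $x_1,\dots,x_N$. By Lemma 5(b), no target is admitted.

Now take any chain profile at which no target is admitted and some $u_k$ uses list I. By Lemma 5(a), she holds $d_k$. Change her list to II. If a target were now admitted, Lemma 5(b) would give her $d_{k-1}$. This would be a profitable misreport when her true list is I. So no target is admitted, and she still holds $d_k$.

Next change her list from II to III. If a target were now admitted, Lemma 5(b) would give her $x_k$ or $d_{k-1}$. List II ranks both above $d_k$, so this would be a profitable misreport when her true list is II. Again no target is admitted.

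Making these two changes for $k=2,\dots,N$ leads to $P^*$.

*Step 5. Conclusion.*

Take $P=P^*$ and $\nu=\varphi^z(P^*)$, which is lawful by Lemma 1. Lemma 6 gives parts 1 and 3 of the theorem. Step 4 and Lemma 5(a) give part 2. ∎

**Proof of Theorem 2.** Fix $P$ and abbreviate $A(\varphi^w(P))$ to $A^w$. By Lemma 2, $A(\nu)=A^z$ for some earmarkings $z$. Let $y$ be any earmarkings, and let $m$ be the coordinatewise minimum of $y$ and $z$.

Repeated use of Lemma 3 gives $A^m\subseteq A^y$. Passing from $m$ to $z$ takes $\sum_s\delta(z_s,y_s)$ unit increases, each of which adds at most one individual. Hence
$$|A(\nu)\setminus A^y|\ \le\ |A^z\setminus A^m|\ \le\ \sum_s\delta(z_s,y_s).\tag{2}$$
If every $y_s$ is central, the right side is at most $\Gamma$. Finally,
$$D(\varphi^y(P))\subseteq D(\nu)\cup\big(A(\nu)\setminus A^y\big).\tag{3}$$
Choosing $\nu$ to minimize displacement gives the bound on regret. ∎

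**Proof of Corollary 1.** The first claim follows from the inequality in Theorem 2. For the second, apply Theorem 1 with a threshold below all scores. ∎

**Proof of Proposition 2.** By Lemma 2, any lawful assignment assigns the same individuals as some $\varphi^y(P)$. Since $\delta(z_s,y_s)\le q_s^e$, relations (2) and (3) bound its regret by $Q$.

For the second claim, take the test market with $n_s=q_s^e$. At a standard profile, the individuals who are assigned to $s$ or desire it are its fillers, anchors, and contenders, and possibly some of its incumbents. Each of the three rules gives the open positions to the fillers.

- *EWS-last* gives the caste-based positions to the anchors and the EWS positions to $G_s^e$. Choose $z_s\in Y(q_s)$ with $z_s^e=0$, which the hypothesis on quotas allows.
- *EWS-first* gives all EWS positions to anchors, by the same hypothesis. It fills each category $c$ with anchors and members of $G_s^c$. So it selects nobody below tier 3. Choose $z_s$ with $z_s^e=q_s^e$.
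- The *meritorious* selection Gale dominates the EWS-first selection (Sönmez and Ünver, 2024, Theorem 4). The latter fills every position from tiers 1–3, so the former does too. Again choose $z_s$ with $z_s^e=q_s^e$.

The mechanism therefore admits no member of $Z(z)$ at any standard profile. Take any distinct fallbacks, and use the $Q$ members of $Z(z)$ as targets. Lemmas 5(a) and 6 give the conclusion at $P^*$, with $\nu=\varphi^z(P^*)$. ∎

**Proof of Theorem 3.** For $s\in\mathcal S_0$, the set $Y(q_s)$ consists of the $r+1$ unit vectors. Draw each $y_s$ uniformly and independently of the reports. By Lemma 1, the resulting random mechanism is lawful and strategy-proof. For any fixed $z_s$, we have $\mathbb E\,\delta(z_s,y_s)=r/(r+1)$. Taking expectations in (2) and (3) gives the upper bound.

For the lower bound, take the test market with $n_s=1$. Write $f_s$ for the incumbent with home $s$, and $d_s$ for the post she lists. Let $p_s^v$ be the highest-scoring member of $G_s^v$. By Lemma 4, every lawful assignment at a standard profile admits exactly one of the $r+1$ contenders $p_s^v$, $v\in\mathcal R$.

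For $w\in\mathcal R^{\mathcal S_0}$, define a standard profile $P^w$ as follows. Each $p_s^{w_s}$ lists $(s,d_s)$, the other contenders list only their homes, and the monitors list nothing.

The status quo at $P^w$ assigns exactly the fillers, the anchors, the contenders $p_s^{w_s}$, and the incumbents. Let $z_s$ be the unit vector at $w_s$. Then $\varphi^z$ assigns all of these individuals, with $p_s^{w_s}$ at $s$ and $f_s$ at $d_s$. So the minimum displacement is zero. On the other hand, any lawful assignment that does not admit $p_s^{w_s}$ gives her $d_s$ and displaces $f_s$.

Fix a lawful, strategy-proof random mechanism, an institution $s$, and the coordinates of $w$ other than $w_s$. By strategy-proofness, the probability that $p_s^{w_s}$ receives her first choice is unchanged if she lists only $s$. The profile obtained by this change does not depend on $w_s$. At that profile, the admission probabilities of the $r+1$ contenders $p_s^v$ sum to one.

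Consequently, when $w$ is drawn uniformly, $p_s^{w_s}$ is admitted at $P^w$ with probability $1/(r+1)$. Summing over $s$, the expected number of displaced incumbents is at least $rQ/(r+1)$. Some profile $P^w$ therefore has expected regret at least $rQ/(r+1)$. ∎
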